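# A Randomized Algorithm for the LCP with a Sufficient Matrix that Finds a Maximally Complementary Solution in Time Subexponential in the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the linear complementarity problem (LCP) with a sufficient $n\times n$ matrix of rank at most $r$ and integer data bounded by $2^\ell$. A symmetric perturbation turns the problem into a piecewise linear equation, for which we give a randomized recursive algorithm with a testing procedure. We show that a maximally complementary solution can be computed exactly, or unsolvability detected, in expected time $\mathrm{poly}(n,\ell)\,(r+\ell)^{O(\sqrt r)}$. The bound does not involve the handicap, and no nondegeneracy or boundedness condition is imposed. The same bound holds for solving the vertical LCP with a vertical block $P$-matrix having $r$ blocks and $n$ rows.

**Keywords** Linear complementarity problem, sufficient matrix, low rank, randomized algorithm, maximally complementary solution.

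**AMS subject classifications** 90C33, 68W20, 68Q25.

## 1 Introduction

The linear complementarity problem $\mathrm{LCP}(M,q)$ with data $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$ asks for vectors $x,s$ satisfying

$$s=Mx+q,\qquad (x,s)\ge 0,\qquad x^Ts=0 .$$

It is *feasible* if the first two conditions can be met. A solution is *maximally complementary* if no solution has more positive components.

The matrix $M$ is *column sufficient* if the products $x_i(Mx)_i$ can all be nonpositive only when they all vanish. It is *sufficient* if both $M$ and $M^T$ are column sufficient. It is a *$P_0$-matrix* (*$P$-matrix*) if its principal minors are nonnegative (positive), and an *$R_0$-matrix* if $\mathrm{LCP}(M,0)$ has only the zero solution.

We use the following known facts about a sufficient matrix $M$. It is a $P_0$-matrix, its principal submatrices are sufficient, and every feasible $\mathrm{LCP}(M,q)$ is solvable [3, 4]. By a theorem of Väliaho [18], there is a number $\kappa\ge0$ such that

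$$\sum_i x_i(Mx)_i+4\kappa\sum_i\max\{x_i(Mx)_i,0\}\ \ge\ 0\qquad\text{for all }x. \tag{1.1}$$

The least such $\kappa$ is called the *handicap* of $M$.

Sun and Huang [16] proposed a smoothing Newton algorithm for sufficient LCPs that terminates finitely under solvability alone, and studied the maximal complementarity of its output. They gave no bound on the number of iterations. Interior-point methods have bounds polynomial in the handicap [11], and can be rounded to a maximally complementary solution [8]. Recently, Ma, Végh and Vladu [12] lowered the dependence to $\sqrt{1+\kappa}$, and E.-Nagy and Végh [5] replaced $\kappa$ by its infimum over row scalings. Even this infimum can be exponential in the input length for $3\times3$ matrices [5].

The published handicap-free bounds known to us are exponential. For $P$-matrices, the algorithm of Szabó and Welzl [17] examines $O(1.61^n)$ bases. For the vertical LCP of Cottle and Dantzig [2] with a vertical block $P$-matrix, sampling gives algorithms that are efficient in the number of rows but exponential in the number of blocks [6, 7].

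Linear programming suggests what to aim for. A linear program in $d$ nonnegative variables is an LCP with a sufficient matrix of rank at most $2d$. The algorithms of Kalai [10] and of Matoušek, Sharir and Welzl [13], combined with Clarkson's sampling [1], are subexponential in $d$ and polynomial in the number of constraints. Their analysis orders the constraints by means of the objective function, which a general sufficient LCP lacks. Our objective is a bound of this type for all sufficient matrices.

**Assumption 1.1** *The entries of $M$ and $q$ are integers of absolute value at most $2^\ell$, and $\operatorname{rank}M\le r$, where $\ell\ge1$ and $1\le r\le n$.*

We prove the following results. The algorithms never return a wrong answer, and time is counted in bit operations.

- If $M$ is sufficient and Assumption 1.1 holds, a maximally complementary solution can be found, or unsolvability detected, in expected time $\mathrm{poly}(n,\ell)\,(r+\ell)^{O(\sqrt r)}$ (Theorem 4.6).
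- The same bound holds for solving the vertical LCP with a vertical block $P$-matrix, $r$ blocks, $n$ rows and integer data bounded by $2^\ell$ (Corollary 4.7).
- Suppose a sufficient matrix is given as a nonnegative diagonal matrix plus a $P_0$-matrix with $\rho$ nonzero eigenvalues. For integer data of length $L$, expected time $L^{O(\sqrt\rho+\log 2n)}$ suffices (Theorem 4.8).

Sampling reduces the problem to instances with $O(r^2)$ variables, so even a bound $2^{O(\sqrt n)}$ in the dimension would yield only $2^{O(r)}$. We therefore need a recursion whose depth is controlled by the rank. We attach a path to each candidate index and show that the relation "$x_j$ vanishes on the path of $i$" is antisymmetric. This relation takes the place of the objective function.

Several ingredients are borrowed. The symmetric perturbation comes from [16], and the equations it produces are of the type studied by Sandberg and Willson [15]. Fixing a linear form to lower the dimension is reminiscent of Megiddo [14]. Recurrences with one large call and further smaller calls appear in [9, 10, 13]. The sampling procedure of Section 4.2 is Clarkson's, in the objective-free form of [6].

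Section 2 introduces the reformulation and proves the antisymmetry. Section 3 states the algorithm. Section 4 analyzes it and derives the results above. Section 5 contains final remarks.

We write $\mathcal I=\{1,\dots,n\}$. The identity matrix is $E$, with columns $e_i$. Subvectors and submatrices are denoted by $x_S$ and $M_{SS}$, and the empty matrix has determinant 1. All norms are maximum norms. Two vectors $u,v$ *agree in sign* if $u_iv_i\ge0$ for all $i$.

## 2 The Piecewise Linear Reformulation and Its Properties

The path in [16] is defined by $(x_i+\mu s_i)(s_i+\mu x_i)=\mu$. We keep the left-hand side and replace the right-hand side by zero. For $0<\mu<1$ this gives

$$s=Mx+q,\quad x+\mu s\ge0,\quad s+\mu x\ge0,\quad (x+\mu s)^T(s+\mu x)=0. \tag{2.1}$$

The last three conditions say that $s_i=-\mu x_i$ when $x_i\ge0$, and $s_i=-x_i/\mu$ when $x_i\le0$. Hence (2.1) is a special case of the equation

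$$Rx+\psi(x)=b,\qquad \psi(x)_i=\psi_i(x_i):=\begin{cases}\alpha_ix_i,&x_i\ge0,\\ \beta_ix_i,&x_i<0,\end{cases} \tag{2.2}$$

where $R$ is a $P_0$-matrix and $\alpha,\beta>0$.

Call $J\subseteq\mathcal I$ *admissible* if $J\subseteq S$ for some $S$ with $\det R_{SS}>0$. Subsets of admissible sets are admissible. Let $\rho$ be the largest size of an admissible set. Then $\rho\le\operatorname{rank}R$. Since no principal minor is negative, the characteristic polynomial shows that $\rho$ is the number of nonzero eigenvalues of $R$, counted with multiplicity.

**Proposition 2.1** *Let $\Lambda$ be a nonnegative diagonal matrix whose diagonal vanishes exactly on $J$. If $J$ is admissible, then $\det(R+\Lambda)>0$ and $(R+\Lambda)^{-1}$ has a nonnegative diagonal. Otherwise $\det(R+\Lambda)=0$.*

**Proof.** In the expansion

$$\det(R+\Lambda)=\sum_S\det R_{SS}\prod_{i\notin S}\Lambda_{ii},$$

every term is nonnegative. A term is positive exactly when $S\supseteq J$ and $\det R_{SS}>0$. The same expansion shows that all principal minors of $R+\Lambda$ are nonnegative, so the claim about the inverse follows from Cramer's rule. □

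In particular, one determinant decides whether a set is admissible.

A *subproblem* $\Pi=(J,A,\lambda,b)$ consists of an admissible set $J$, a set $A\subseteq\mathcal I\setminus J$, slopes $\lambda_i\in\{\alpha_i,\beta_i\}$ for $i\notin J\cup A$, and a vector $b$. It is the equation

$$Rx+\psi^\Pi(x)=b,\qquad \psi^\Pi(x)_i:=\begin{cases}0,&i\in J,\\ \psi_i(x_i),&i\in A,\\ \lambda_ix_i,&\text{otherwise.}\end{cases}$$

Equation (2.2) is the case $J=\emptyset$, $A=\mathcal I$. For any $x,x'$ we have

$$\psi^\Pi(x)-\psi^\Pi(x')=\Lambda(x-x') \tag{2.3}$$

for some nonnegative diagonal $\Lambda$ whose diagonal vanishes exactly on $J$.

**Proposition 2.2** *Every subproblem has a unique solution, which depends continuously on $b$.*

**Proof.** The map $x\mapsto Rx+\psi^\Pi(x)$ is continuous, and it is injective by (2.3) and Proposition 2.1. By invariance of domain, it is a homeomorphism onto an open set containing 0. By positive homogeneity, that set is $\mathbb R^n$. □

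For a vector $v$, let $\Lambda(v)$ be the diagonal matrix of the slopes of $\psi^\Pi$ at $v$, using $\alpha_i$ when $i\in A$ and $v_i=0$. To *test $v$ on $\Pi$* means to solve

$$(R+\Lambda(v))x=b \tag{2.4}$$

and to check whether $x$ solves $\Pi$. This is one Newton step from $v$. The test succeeds if $v$ has no zero component and agrees in sign with the solution of $\Pi$.

The *candidates* of $\Pi$ are the elements of

$$C(\Pi):=\{i\in A: J\cup\{i\}\text{ is admissible}\}.$$

**Proposition 2.3** *A subproblem with rational data and no candidates can be solved in polynomial time.*

**Proof.** Put $\Lambda=\Lambda(0)$, $K=(R+\Lambda)^{-1}$ and $N=(E-\Lambda K)_{AA}$. For a nonempty $S\subseteq A$, let $\Lambda'$ be $\Lambda$ with the diagonal entries in $S$ set to zero. The set $J\cup S$ is not admissible, so

$$0=\det(R+\Lambda')=\det(R+\Lambda)\det\big(E-(\Lambda-\Lambda')K\big)=\det(R+\Lambda)\det N_{SS}.$$

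Thus every nonempty principal minor of $N$ vanishes. The digraph of nonzero entries of $N$ is therefore acyclic, because the vertex set of a shortest cycle would give a nonzero minor.

Let $x$ be the solution, $z=Rx-b$ and $f=z+\Lambda x$. Then $f$ vanishes outside $A$ and $x=K(b+f)$. Consequently

$$z_A=Nf_A-(\Lambda Kb)_A,\qquad f_j=z_j+\alpha_j\psi_j^{-1}(-z_j)\quad(j\in A).$$

These equations give the pairs $(z_j,f_j)$ one at a time in a topological order. They have polynomial size, since $x$ satisfies (2.4) with $v=x$. □

Now fix a subproblem $\Pi$ with solution $x^*$, and write $C=C(\Pi)$. For $i\in C$ and $t\in\mathbb R$, let $x^i(t)$ be the solution of

$$\Pi_i(t):=(J\cup\{i\},\,A\setminus\{i\},\,\lambda,\,b+te_i).$$

It satisfies every equation of $\Pi$ except possibly the $i$th, whose residual is

$$g_i(t):=t+\psi_i(x^i_i(t)).$$

Put $t_i=-\psi_i(x_i^*)$, so that $x^i(t_i)=x^*$ and $g_i(t_i)=0$. Let $I_i$ be the open interval between $0$ and $t_i$.

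**Proposition 2.4** *The function $g_i$ is strictly increasing, and $t_i$ lies in the closed interval between $0$ and $-g_i(0)$. Moreover, $t\,x_i^i(t)<0$ for all $t\in I_i$.*

**Proof.** Applying (2.3) to $\Pi_i$ gives $x^i(t)-x^i(t')=(t-t')(R+\Lambda)^{-1}e_i$. By Proposition 2.1, $x_i^i(t)$ is nondecreasing. So is $g_i(t)-t$, which proves the first two claims.

If $t_i>0$, then $x_i^*<0$, and so $x_i^i(t)\le x_i^*<0<t$ on $I_i$. The case $t_i<0$ is symmetric. □

Define

$$Z_i:=\{j\in C\setminus\{i\}:\ x_j^i(t)=0\text{ for some }t\in I_i\}.$$

**Proposition 2.5** *No two indices $i,j\in C$ satisfy both $j\in Z_i$ and $i\in Z_j$. Consequently, for every $\delta>0$, at most $2\delta|C|$ indices $i\in C$ have $|Z_i|\ge(1-\delta)|C|$.*

**Proof.** Suppose that $x=x^i(t)$ has $x_j=0$ and $x'=x^j(t')$ has $x'_i=0$, where $t\in I_i$ and $t'\in I_j$. Then

$$(Rx)_i=b_i+t,\quad (Rx)_j=b_j,\quad (Rx')_i=b_i,\quad (Rx')_j=b_j+t'.$$

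For $d=x-x'$, Proposition 2.4 gives

$$d_i(Rd)_i=tx_i<0,\qquad d_j(Rd)_j=t'x'_j<0.$$

In all other rows, $x$ and $x'$ satisfy the same equation of $\Pi$. Using (2.3) in those rows, we obtain $(R+\Lambda)d=0$ for a nonnegative diagonal $\Lambda$ whose diagonal vanishes exactly on $J$. Since $d\ne0$, this contradicts Proposition 2.1.

Let $X$ be the set of indices with $|Z_i|\ge(1-\delta)|C|$. By the first part, and because $i\notin Z_i$,

$$\frac{|X|^2}{2}\le |X|+\binom{|X|}{2}\le\sum_{i\in X}|X\setminus Z_i|\le\delta|C|\,|X| .$$

Hence $|X|\le2\delta|C|$. □

## 3 The Algorithm

From now on $R,\alpha,\beta$ are integral, with entries of absolute value at most $c$. Put $\Delta=n!(2c)^n$. This number bounds the slopes and all minors of every matrix $R+\Lambda$ with $\Lambda_{ii}\in\{0,\alpha_i,\beta_i\}$. Let $h$ be the least integer with $2^h>2\Delta^2$.

Let $\mathcal W$ be the set of nonzero integer vectors $w$ with $\|w\|\le\Delta$. A vector $b$ is *generic* if $w^Tb\ne0$ for all $w\in\mathcal W$. The rows of the adjugate of the matrix in (2.4) belong to $\mathcal W$. Hence the solution of a subproblem with a generic right-hand side has no zero component.

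The algorithm chooses a random candidate $i$ and computes $x^i(0)$. It then moves toward $x^i(t_i)$, treating each other candidate as linear until that candidate is shown to lie in $Z_i$.

**Algorithm 3.1** *(A Recursive Algorithm)*

The input is a subproblem $\Pi$ with generic $b$, an integer $p\ge0$ such that $2^pb$ is integral, and a parameter $\delta\in(0,1/4]$. Recursive calls use $p+h$ in place of $p$.

**Step 1** Compute $C=C(\Pi)$. If $C=\emptyset$, solve $\Pi$ by Proposition 2.3 and stop.

**Step 2** Choose $i\in C$ uniformly at random and compute $v=x^i(0)$ recursively. Set $\bar t:=-\psi_i(v_i)$ and $U:=\emptyset$. Define the grid

$$\tau_0=0,\qquad \tau_k=\operatorname{sign}(\bar t)\,(2k-1)\,2^{-p-h}\quad(1\le k\le \bar k),$$

where $\bar k$ is the least positive integer with $|\tau_{\bar k}|\ge|\bar t|$.

**Step 3** Let $F=C\setminus(U\cup\{i\})$. Modify $\Pi_i(t)$ by removing each $j\in F$ from its set $A$ and giving it the slope $\alpha_j$ if $v_j>0$ and $\beta_j$ if $v_j<0$. Let $y(t)$ denote the solution of the modified subproblem.

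Call $t$ *valid* if $v_jy_j(t)\ge0$ for all $j\in F$. Call it *early* if it is valid and

$$\bar t\,\big(t+\psi_i(y_i(t))\big)<0 .$$

By bisection, with one recursive call for each value of $y$, find $k$ such that $\tau_k$ is early and $\tau_{k+1}$ is not.

**Step 4** Test $y(\tau_k)$ and $y(\tau_{k+1})$ on $\Pi$. If a test succeeds, return its result and stop.

**Step 5** Add to $U$ an index $j\in F$ with $v_jy_j(\tau_{k+1})<0$. If $|U|\ge(1-\delta)|C|$, go to Step 2. Otherwise go to Step 3.

**Remark 3.2**

(i) Every recursive call has a generic right-hand side. This is clear for $\tau_0$, so let $k\ge1$ and $w\in\mathcal W$. If $w_i=0$, then $w^T(b+\tau_ke_i)=w^Tb\ne0$. If $w_i\ne0$, then $2^pw_i\tau_k$ is not an integer, because $|w_i|<2^h$, whereas $2^pw^Tb$ is an integer.

(ii) If $t$ is valid, then $y(t)$ solves $\Pi_i(t)$, so $y(t)=x^i(t)$. Also $y(0)=v$, and $\bar t=-g_i(0)\neq0$ by (i).

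(iii) By (ii) and Proposition 2.4, $\tau_0$ is early and $\tau_{\bar k}$ is not. The bisection maintains one endpoint of each kind, so it does not require the early points to form an interval.

(iv) Each recursive call enlarges $J$. The depth of the recursion is therefore at most $\rho$.

(v) An index of $A$ that is not a candidate cannot become one when $J$ grows. Hence the call in Step 2 has fewer than $|C|$ candidates, and each call in Step 3 has at most $|U|<(1-\delta)|C|$ candidates.

**Lemma 3.3** *If both tests in Step 4 fail, then an index $j$ as in Step 5 exists, and every such index belongs to $Z_i$.*

**Proof.** We treat $\bar t>0$; the other case follows by reversing the order on the $t$-axis.

Call $t$ *critical* if $b+te_i$ is not generic. Since $b$ is generic, a critical value has the form $-w^Tb/w_i$ with $w\in\mathcal W$ and $w_i\ne0$. Distinct critical values thus differ by at least $2^{-p}\Delta^{-2}$, which exceeds the grid spacing.

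Put $a=\tau_k$ and $a'=\tau_{k+1}$. The interval $[a,a']$ contains at most one critical value, and its endpoints are not critical. A component of $x^i(t)$ or $y(t)$ can vanish only at a critical value. Since $a$ is early, $y(a)=x^i(a)$ and $0\le a<t_i$.

Suppose first that $a'$ is valid. Then $y(a')=x^i(a')$, and $t_i\in(a,a']$ because $a'$ is not early. One of the intervals $[a,t_i)$ and $(t_i,a']$ has no critical value. By continuity, $x^*=x^i(t_i)$ agrees in sign with $y(a)$ or $y(a')$. Then a test succeeds, contrary to the hypothesis.

So $a'$ is not valid, and an index $j$ as in Step 5 exists. For any such index, $y_j$ vanishes at some $t^\circ\in(a,a')$, which is the only critical value in $[a,a']$. No component of $y$ vanishes on $[a,t^\circ)$. Thus all points of $[a,t^\circ]$ are valid, and $y=x^i$ on this interval.

If $t_i\le t^\circ$, the test of $y(a)$ would succeed. Therefore $t^\circ\in I_i$ and $x_j^i(t^\circ)=0$, so $j\in Z_i$. □

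## 4 Complexity of the Algorithm

We first bound the cost of solving (2.2). We then recover solutions of the LCP and use sampling to remove $n$ from the exponent. Finally, we pass to a maximally complementary solution.

### 4.1 The Cost of Solving the Reformulation

**Theorem 4.1** *Let $R$ be a $P_0$-matrix with $\rho$ nonzero eigenvalues, and let $\alpha,\beta>0$. Equation (2.2) with integer data of total length $L$ can be solved exactly in expected time $L^{O(\sqrt\rho+\log 2n)}$.*

**Proof.** *Making the right-hand side generic.* Let $b^0$ be the given right-hand side, and put

$$b=b^0+(2^{-h},2^{-2h},\dots,2^{-nh})^T,\qquad p=nh.$$

If $w_j$ is the last nonzero component of $w\in\mathcal W$, then $2^{(j-1)h}w^Tb$ is not an integer. So $b$ is generic. Moreover, $|w^T(b-b^0)|<1$, so the integer $w^Tb^0$ is zero or has the sign of $w^Tb$.

It follows that if $x$ solves (2.2) for $b$, then $(R+\Lambda(x))^{-1}b^0$ agrees in sign with $x$ and solves (2.2) for $b^0$. It is thus enough to run Algorithm 3.1 with $b$.

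*Sizes of the numbers.* By Cramer's rule, $|\bar t|\le n\Delta^2\|b\|$, and $|\tau_{\bar k}|\le|\bar t|+1$. In one level of the recursion, $1+\|b\|$ therefore grows by a factor of at most $n\Delta^2+2$, and $p$ grows by $h$. By Remark 3.2(iv), all numbers have length $L^{O(1)}$.

Call the work from Step 2 until the next return to Step 2, or until stopping, a *trial*. A trial executes Step 3 at most $n$ times. It thus makes at most $B=L^{O(1)}$ calls in Step 3, and its nonrecursive work is polynomial. So it suffices to count calls.

*The recurrence.* By Lemma 3.3, $U\subseteq Z_i$ throughout a trial. If $|Z_i|<(1-\delta)|C|$, the trial is never abandoned and must end in Step 4. By Proposition 2.5, the expected number of trials in a call is at most $\gamma:=(1-2\delta)^{-1}$.

Let $T(k,H)$ be the supremum of the expected number of calls, including the initial one, over the subproblems that can occur with

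$$|J|\ge\rho-k\qquad\text{and}\qquad |C|<(1-\delta)^{-H}.$$

If $k=0$ or $H=0$, there are no candidates and $T(k,H)\le1$. Otherwise Remark 3.2(v) bounds the expected cost of a trial, whatever its index and the preceding history. This gives

$$T(k,H)\le1+\gamma\,\big[T(k-1,H)+B\,T(k-1,H-1)\big].$$

We claim that

$$T(k,H)\le\gamma^k\big(1+k(B+1)\big)^H. \tag{4.1}$$

Indeed, with $a=1+(k-1)(B+1)$, induction on $k$ gives

$$T(k,H)\le\gamma^k\big[a^H+(B+1)a^{H-1}\big]\le\gamma^k(a+B+1)^H .$$

*Choice of $\delta$.* Put $\nu=\lceil\log_2 2n\rceil$ and $1/\delta=4+\lceil\sqrt\rho/\nu\rceil$. The initial call is covered by $k=\rho$ and

$$H=1+\lfloor(\ln n)/\delta\rfloor=O(\sqrt\rho+\log 2n).$$

Also $\gamma^\rho\le e^{4\delta\rho}\le e^{4\nu\sqrt\rho}$. The theorem now follows from (4.1). □

### 4.2 Finding a Solution of the LCP

Part (i) of the next lemma is an analogue of the boundedness result in [16].

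**Lemma 4.2** *Let $M$ be a $P_0$-matrix, and let $M,q$ be integral with entries of absolute value at most $c_0\ge1$. Put $\Gamma=n!(c_0+1)^n$ and $\mu_0=1/(\Gamma+2)$. Let $(x,s)$ solve (2.1) for $\mu=\mu_0$, and put $\mathcal B=\{i:x_i>0\}$. Suppose that*

*(i) $M$ is sufficient and $\mathrm{LCP}(M,q)$ is feasible, or*

*(ii) $M$ is an $R_0$-matrix.*

*Then $\mathrm{LCP}(M,q)$ has a solution with $s_{\mathcal B}=0$ and $x_{\mathcal I\setminus\mathcal B}=0$.*

**Proof.** Write $(x_i,s_i)=(u_i,-\mu u_i)$ for $i\in\mathcal B$, and $(x_i,s_i)=(-\mu u_i,u_i)$ otherwise. Then $s-Mx=q$ becomes a linear system $Q(\mu)u=q$. The columns of $Q(\mu)$ are $-Me_i-\mu e_i$ for $i\in\mathcal B$ and $e_i+\mu Me_i$ otherwise. This matrix is nonsingular for $0<\mu<1$ by Proposition 2.1.

By Cramer's rule, each $u_i(\mu)$ is a quotient of integer polynomials with coefficients bounded by $\Gamma$. A nonzero polynomial of this kind has no root in $(0,\mu_0]$, because $\Gamma\mu/(1-\mu)<1$ there. Since $u(\mu_0)\ge0$, we have $u(\mu)\ge0$ on $(0,\mu_0]$. Any accumulation point of $u(\mu)$ as $\mu\downarrow0$ gives the required solution, so it remains to prove boundedness.

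In case (i), take a solution $(x^*,s^*)$ and put $\sigma=\|(x^*,s^*)\|$. For $i\in\mathcal B$,

$$(x_i-x_i^*)(s_i-s_i^*)=-\mu u_i^2+\mu u_ix_i^*-u_is_i^*\le\mu u_i(\sigma-u_i)\le\mu\sigma^2/4 .$$

The same bounds hold for $i\notin\mathcal B$, with the roles of $x_i^*$ and $s_i^*$ exchanged. Applying (1.1) to $x-x^*$ and dividing by $\mu$ gives

$$\sum_iu_i(u_i-\sigma)\le\kappa n\sigma^2 .$$

Hence $u(\mu)$ is bounded.

In case (ii), suppose that $\|u(\mu)\|\to\infty$ along a sequence $\mu\downarrow0$. Normalizing and passing to a limit gives a nonzero $u\ge0$ with $Q(0)u=0$. This is a nonzero solution of $\mathrm{LCP}(M,0)$, a contradiction. □

For the rest of this subsection, let Assumption 1.1 hold together with one of the following conditions.

**(a)** $M$ is sufficient and $\mathrm{LCP}(M,q)$ is feasible.

**(b)** $M$ is a $P_0$-matrix and all its principal submatrices are $R_0$-matrices.

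In case (a), use linear programming to find a vertex of $\{x\ge0:Mx+q\ge0\}$, and let $S_0$ be its support. The corresponding columns of $M$ are linearly independent, so $|S_0|\le r$. In case (b), let $S_0=\emptyset$.

Put $q(\varepsilon)=q+(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)^T$. If $M_{\mathcal{BB}}$ is nonsingular, define

$$x_{\mathcal B}=-M_{\mathcal{BB}}^{-1}q_{\mathcal B}(\varepsilon),\qquad x_{\mathcal I\setminus\mathcal B}=0,\qquad s=Mx+q(\varepsilon).$$

The components of $x_{\mathcal B}$ and $s_{\mathcal I\setminus\mathcal B}$ are nonzero polynomials in $\varepsilon$. Their signs below are those for small $\varepsilon>0$, and can be computed in polynomial time. Let

$$V(\mathcal B)=\{j\notin\mathcal B:s_j<0\}.$$

We call $\mathcal B$ a *basis of $S$* if $\mathcal B\subseteq S$, $x_{\mathcal B}>0$ and $V(\mathcal B)\cap S=\emptyset$. Every basis has at most $r$ elements.

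**Lemma 4.3** *Under Assumption 1.1 and (a) or (b), every $S\supseteq S_0$ has exactly one basis $\mathcal B(S)$. If $|S|\le7r^2$, it can be computed in expected time $(r+\ell)^{O(\sqrt r)}$.*

**Proof.** All minors of $M$ are bounded by $\Theta=r!\,2^{r\ell}$. Write $S=\{j_1<\dots<j_m\}$ and define

$$q'_{j_k}=q_{j_k}+(\Theta+2)^{-k}\qquad(1\le k\le m).$$

Let $w$ be a nonzero integer vector with $\|w\|\le\Theta$. Then $w^Tq'$ has the sign of $w^Tq_S$ or, if that is zero, of the first nonzero component of $w$. This is also the sign of $w^Tq_S(\varepsilon)$.

Cramer's rule now has two consequences. First, $q'$ may replace $q_S(\varepsilon)$ in the definition of a basis of $S$. Second, $q'$ lies in no proper subspace spanned by columns of $[E,-M_{SS}]$.

Lemma 4.2 applies to $\mathrm{LCP}(M_{SS},q')$ after $q'$ is scaled to be integral. In case (a), feasibility follows from $S\supseteq S_0$ and $q'\ge q_S$. We obtain a set $\mathcal B$ and a solution with $s_{\mathcal B}=0$ and $x_{S\setminus\mathcal B}=0$. By the second consequence, its other $m$ components are positive and their columns are independent. So $\mathcal B$ is a basis of $S$.

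Conversely, let $\mathcal B$ be any basis of $S$. The corresponding matrix $Q(0)$ is nonsingular and $Q(0)^{-1}q'>0$, so $Q(\mu)^{-1}q'>0$ for small $\mu$. For such $\mu$, the unique solution of (2.1) with data $(M_{SS},q')$ has $x_i>0$ exactly on $\mathcal B$. Hence the basis is unique.

To compute it, we solve one equation (2.2) of order $m\le7r^2$. After clearing denominators, its data have length $(r+\ell)^{O(1)}$, and its matrix has rank at most $r$. Theorem 4.1 gives the bound, since $\log(14r^2)=O(\sqrt r)$. □

**Lemma 4.4** *Under Assumption 1.1 and (a) or (b), a solution of $\mathrm{LCP}(M,q)$ can be computed in expected time $\mathrm{poly}(n,\ell)\,(r+\ell)^{O(\sqrt r)}$.*

**Proof.** We use Clarkson's procedure [1]. Give each index the weight $\omega_j=1$, and write $\omega(V)$ for the total weight of a set $V$.

In each round, draw $k=6r^2$ indices independently with probabilities proportional to the weights. Let $S$ consist of these indices and $S_0$, and compute $V=V(\mathcal B(S))$. If $V=\emptyset$, stop: setting $\varepsilon=0$ in the vectors associated with $\mathcal B(S)$ gives a solution of $\mathrm{LCP}(M,q)$. Otherwise, double the weights on $V$ if $\omega(V)\le\omega(\mathcal I)/(3r)$.

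*A round stops or doubles with probability at least $1/2$.* If $j\in V(\mathcal B(S))$, then $j\notin S$. Also $j\in\mathcal B(S\cup\{j\})$, since otherwise this set would be a second basis of $S$.

Consider $k+1$ independent draws. Call a draw exceptional if it lies in $V(\mathcal B(S))$, where $S$ is formed from $S_0$ and the other $k$ draws. Exceptional draws are distinct and belong to the basis of the whole sample, so there are at most $r$ of them. By symmetry,

$$\mathbb E\,[\omega(V)]\le\frac{r}{k+1}\,\omega(\mathcal I)<\frac{\omega(\mathcal I)}{6r}.$$

Markov's inequality proves the claim.

*There are at most $3r\ln n$ doublings.* A nonempty $V$ meets $\mathcal B(\mathcal I)$. Otherwise $\mathcal B(S)$ and $\mathcal B(\mathcal I)$ would be different bases of $S\cup\mathcal B(\mathcal I)$. After $t$ doublings we therefore have

$$2^{t/r}\le\omega(\mathcal I)\le n\,e^{t/(3r)},$$

which gives $t\le3r\ln n$.

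The expected number of rounds is thus $O(r\log 2n)$, and Lemma 4.3 bounds the cost of each basis computation. □

### 4.3 Maximal Complementarity and the Main Results

**Lemma 4.5** *Let $M$ be sufficient and let the data be rational. From any rational solution $(x^*,s^*)$ of $\mathrm{LCP}(M,q)$, a maximally complementary solution can be computed in deterministic polynomial time.*

**Proof.** Let $\mathcal G$ be the polyhedron defined by

$$s=Mx+q,\quad (x,s)\ge0,\quad s_i=0\ \text{ if }x_i^*>0,\quad x_i=0\ \text{ if }s_i^*>0 .$$

For any solution $(x,s)$, we have

$$(x_i-x_i^*)(s_i-s_i^*)=-x_is_i^*-x_i^*s_i\le0 .$$

By column sufficiency these products vanish, so $\mathcal G$ contains every solution.

Using $2n$ linear programs and averaging, find a point $(\bar x,\bar s)\in\mathcal G$ whose support contains the support of every point of $\mathcal G$. If it is complementary, it is maximally complementary and we stop.

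Otherwise, let $(x,s)$ be any solution and put $d=(x-x^*)-\eta(\bar x-x^*)$ with $\eta>0$. If $x_i^*+s_i^*>0$, then $d_i(Md)_i=0$ by the definition of $\mathcal G$. On the set $\mathcal T$ of the remaining indices,

$$d_i(Md)_i=-\eta(x_i\bar s_i+s_i\bar x_i)+\eta^2\bar x_i\bar s_i .$$

Inequality (1.1) gives

$$\sum_{i\in\mathcal T}(x_i\bar s_i+s_i\bar x_i)\le(1+4\kappa)\,\eta\,\bar x^T\bar s .$$

Letting $\eta\downarrow0$ shows that every term on the left is zero.

An index with $\bar x_i\bar s_i>0$ belongs to $\mathcal T$, so every solution has $x_i=s_i=0$ at that index. Add these equations to $\mathcal G$ and repeat. The polyhedron still contains all solutions, and at most $n$ repetitions occur. □

We can now state the main result.

**Theorem 4.6** *Let $M$ be a sufficient matrix and let Assumption 1.1 hold. There is a randomized algorithm that returns an exact maximally complementary solution of $\mathrm{LCP}(M,q)$, or correctly reports that no solution exists, in expected time*

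$$\mathrm{poly}(n,\ell)\,(r+\ell)^{O(\sqrt r)} .$$

*The degree of the polynomial and the constant in the exponent are absolute.*

**Proof.** Decide feasibility by linear programming. An infeasible problem has no solution. For a feasible one, apply Lemma 4.4 in case (a), and then Lemma 4.5. □

For the vertical LCP [2], let $N$ be an $n\times r$ matrix whose rows are divided into nonempty blocks $\mathcal I_1,\dots,\mathcal I_r$. The problem is to find $z\in\mathbb R^r$ with

$$z\ge0,\qquad Nz+q\ge0,\qquad z_k\prod_{j\in\mathcal I_k}(Nz+q)_j=0\quad(1\le k\le r).$$

A *representative submatrix* takes its $k$th row from $\mathcal I_k$, for each $k$. The matrix $N$ is a *vertical block $P$-matrix* if all its representative submatrices are $P$-matrices.

**Corollary 4.7** *A vertical LCP with a vertical block $P$-matrix, $r$ blocks, $n$ rows and integer data bounded by $2^\ell$ can be solved in expected time $\mathrm{poly}(n,\ell)\,(r+\ell)^{O(\sqrt r)}$.*

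**Proof.** Define $G$ by $(Gx)_k=\sum_{j\in\mathcal I_k}x_j$, and put $M=NG$. Then Assumption 1.1 holds. Every solution $(x,s)$ of $\mathrm{LCP}(M,q)$ gives a solution $z=Gx$ of the vertical problem.

A principal minor of $M$ that uses two indices of one block has two equal columns and vanishes. Every other principal minor is a principal minor of a representative submatrix. So $M$ is a $P_0$-matrix.

Suppose that $0\ne x\ge0$ and $(Mx)_j=0$ whenever $x_j>0$. For each $k$ with $(Gx)_k>0$, choose $j\in\mathcal I_k$ with $x_j>0$. These rows, restricted to the support of $Gx$, form a singular principal submatrix of a representative submatrix. This is impossible, so all principal submatrices of $M$ are $R_0$-matrices. Lemma 4.4 applies in case (b). □

The last result allows $M$ to have full rank even when $\rho$ is small.

**Theorem 4.8** *Let a sufficient matrix be given as $M=D+R$, where $D$ is nonnegative and diagonal and $R$ is a $P_0$-matrix with $\rho$ nonzero eigenvalues. Let $D,R,q$ be integral, of total length $L$. Then a maximally complementary solution of $\mathrm{LCP}(M,q)$ can be found, or unsolvability detected, in expected time $L^{O(\sqrt\rho+\log 2n)}$.*

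**Proof.** First decide feasibility. System (2.1) at $\mu_0$ is equation (2.2) with the matrix $R$, the slopes $D_{ii}+\mu_0$ and $D_{ii}+1/\mu_0$, and $b=-q$. Multiplication by $1/\mu_0$ makes the data integral, of length $L^{O(1)}$.

Theorem 4.1 thus yields the set $\mathcal B$ of Lemma 4.2. By that lemma, linear programming finds a feasible point with $s_{\mathcal B}=0$ and $x_{\mathcal I\setminus\mathcal B}=0$. This point is a solution, and Lemma 4.5 completes the proof. □

## 5 Final Remarks

We have shown that a sufficient LCP with integer data can be solved in expected time $\mathrm{poly}(n,\ell)\,(r+\ell)^{O(\sqrt r)}$, with a maximally complementary solution as output. The handicap occurs only in the limiting arguments of Lemmas 4.2 and 4.5, where its value is irrelevant.

Our algorithm is not itself a smoothing method, but it depends on the symmetry of the perturbation in [16]. Because both slopes are positive and finite, a subproblem is well posed as soon as $J$ is contained in the index set of a nonsingular principal submatrix. The matrix $R_{JJ}$ itself may be singular. This allows the recursion to enlarge $J$ by one index at a time and to stop at depth $r$.

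The result falls short of a polynomial bound for all sufficient LCPs. The algorithm is also randomized, and, unlike the bounds for linear programming in [10, 13], its subexponential factor depends on the length of the entries through the bisection in Step 3. We do not know whether these two restrictions can be removed.

## References

[1] Clarkson, K.L., Las Vegas algorithms for linear and integer programming when the dimension is small, *J. ACM*, 42 (1995), 488–499.

[2] Cottle, R.W. and Dantzig, G.B., A generalization of the linear complementarity problem, *J. Combin. Theory*, 8 (1970), 79–90.

[3] Cottle, R.W., Pang, J.-S., and Stone, R.E., *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[4] Cottle, R.W., Pang, J.-S., and Venkateswaran, V., Sufficient matrices and the linear complementarity problem, *Linear Algebra Appl.*, 114/115 (1989), 231–249.

[5] E.-Nagy, M. and Végh, L.A., Handicap reduction for linear complementarity problems, arXiv:2605.10701, 2026.

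[6] Gärtner, B., Matoušek, J., Rüst, L., and Škovroň, P., Violator spaces: structure and algorithms, *Discrete Appl. Math.*, 156 (2008), 2124–2141.

[7] Gärtner, B., Morris, W.D., and Rüst, L., Unique sink orientations of grids, *Algorithmica*, 51 (2008), 200–235.

[8] Illés, T., Peng, J., Roos, C., and Terlaky, T., A strongly polynomial rounding procedure yielding a maximally complementary solution for $P_*(\kappa)$ linear complementarity problems, *SIAM J. Optim.*, 11 (2000), 320–340.

[9] Jurdziński, M., Paterson, M., and Zwick, U., A deterministic subexponential algorithm for solving parity games, *SIAM J. Comput.*, 38 (2008), 1519–1532.

[10] Kalai, G., A subexponential randomized simplex algorithm, *Proc. 24th ACM Symposium on Theory of Computing*, 1992, 475–482.

[11] Kojima, M., Megiddo, N., Noma, T., and Yoshise, A., *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, Berlin, 1991.

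[12] Ma, H., Végh, L.A., and Vladu, A., Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.

[13] Matoušek, J., Sharir, M., and Welzl, E., A subexponential bound for linear programming, *Algorithmica*, 16 (1996), 498–516.

[14] Megiddo, N., Linear programming in linear time when the dimension is fixed, *J. ACM*, 31 (1984), 114–127.

[15] Sandberg, I.W. and Willson, A.N., Some theorems on properties of DC equations of nonlinear networks, *Bell System Tech. J.*, 48 (1969), 1–34.

[16] Sun, J. and Huang, Z.-H., A smoothing Newton algorithm for the LCP with a sufficient matrix that terminates finitely at a maximally complementary solution, *Optim. Methods Softw.*, 21 (2006), 597–615.

[17] Szabó, T. and Welzl, E., Unique sink orientations of cubes, *Proc. 42nd IEEE Symposium on Foundations of Computer Science*, 2001, 547–555.

[18] Väliaho, H., $P_*$-matrices are just sufficient, *Linear Algebra Appl.*, 239 (1996), 103–108.
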